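# On Beating Random Sampling in Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in dimension $d$ when a fraction $\beta$ of the observations is adversarial and no distributional assumption is made on the others. In this setting, the best known running time is still that of random sampling (RANSAC), which is exponential in $\beta d$. We show that this exponent is not optimal when observations are plentiful. We introduce `ThinFit`, a method that finds the regression hyperplane in time $\mathrm{poly}(n)\exp\big(\tilde O((\beta d)^{2/3}+\beta^2d)\big)$. The guarantee holds for every design in general position, provided that $1/d\le\beta\le 1/\mathrm{polylog}(d)$ and that there are $n\ge d^{60(\beta d)^{2/3}}$ observations. At $\beta=d^{-1/4}$, for instance, the exponent drops from $d^{3/4}$ to $\tilde O(d^{1/2})$. The analysis rests on a dichotomy. Either a random thinning of the sample lowers the proportion of outliers, or the outliers have high leverage in only a few directions, and these can be located and fitted separately.

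## 1 Introduction

High-breakdown regression aims to fit a linear model to observations $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, some of which have been replaced by arbitrary values. Its simplest instance is the *exact fit* problem, in which we look for $\theta\in\mathbb R^d$ such that

$$\frac1n\sum_{i=1}^n\mathbf 1\{y_i\ne\langle x_i,\theta\rangle\}\le\beta. \tag{1}$$

The classical hypothesis is that the clean covariates are in *general position*, meaning that any $d$ of them are linearly independent. When $n-2\beta n\ge d$, this makes $\theta$ unique. It can then be obtained by minimizing a quantile of the absolute residuals (Rousseeuw, 1984).

The standard way to carry out this minimization is to draw $d$ observations at random, interpolate them, and repeat until a draw contains no outlier (Fischler and Bolles, 1981; Rousseeuw and Leroy, 1987). This takes about $(1-\beta)^{-d}\ge e^{\beta d}$ draws, however large $n$ is. Much faster algorithms exist when the covariates have good moment properties or when the outliers occur at random positions. Under general position alone, we know of no algorithm with exponent $o(\beta d)$. In this paper we ask whether the exponent $\beta d$ is intrinsic to the problem, and we answer in the negative.

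### 1.1 Main contributions

- In Section 3, we consider designs on which the leverage of the outliers is nearly isotropic. We **isolate the few directions in which the outliers have high leverage** (Proposition 2). We then fit these directions to any precision using a single table of guessed inliers (Proposition 1).
- In Section 4.1, we show that on every other design a **random thinning lowers the proportion of outliers** (Proposition 3).
- These results lead to `ThinFit`. Theorem 1 and Corollary 1 show that it **solves (1) with exponent $\tilde O((\beta d)^{2/3}+\beta^2d)$**. For $\beta=d^{-c}$, this is a polynomial improvement on $\beta d$ for every $c\in(0,1)$. When the inliers are noisy, the estimation error is bounded independently of the outliers.

The method needs many observations. It gives no improvement when $\beta$ is constant or when $\beta d$ is only logarithmic in $d$.

## 2 Background

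### 2.1 Preliminaries on leverage

Let $P$ be a finite set of observations, divided into inliers $I$ and outliers $O$, and let $\mathrm{out}(P)$ be its proportion of outliers. For $v\in\mathbb R^P$ and $A\subset P$, the vector $v_A$ equals $v$ on $A$ and is zero elsewhere.

For a subspace $W\subset\mathbb R^P$, let $\Pi_W$ be the orthogonal projection onto $W$ and let $z_i=\Pi_We_i$. Then $\sum_iz_iz_i^\top=\Pi_W$, and $\langle z_i,v\rangle=v_i$ for $v\in W$. The number $\|z_i\|^2$ is the *leverage* of observation $i$. We measure the influence of the outliers by the following operator on $W$:

$$\Delta_W=\sum_{i\in O}z_iz_i^\top,\qquad\text{so that}\qquad\langle v,\Delta_Wv\rangle=\|v_O\|^2 .$$

We have $0\preceq\Delta_W\preceq\mathrm{Id}$. If $W'\subset W$, then $\Delta_{W'}$ is the compression of $\Delta_W$ to $W'$. We write $W\ominus W'$ for the orthogonal complement of $W'$ in $W$.

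Multiplying an observation by a positive scalar does not change Problem (1). Given scalars $s_i>0$, the *fitted space* of $(P,s)$ is

$$V=\big\{(s_i\langle x_i,\varphi\rangle)_{i\in P}:\varphi\in\mathbb R^d\big\}.$$

We call $(P,s)$ *balanced* if all leverages for $V$ lie in $(1\pm d^{-3})\dim V/|P|$. Such scalings are approximate Forster transforms, and we use the following known result to compute them.

**Lemma 1** (Diakonikolas, Tzamos and Kane, 2023; deterministic version by Dadush and Ramachandran, 2024). *Suppose we are given $n$ nonzero vectors of $\mathbb R^d$ spanning a space of dimension $r$, and $\varepsilon>0$. In time $\mathrm{poly}(n,d,1/\varepsilon)$, one can find either positive scalars for which all leverages lie in $(1\pm\varepsilon)r/n$, or a proper subspace $L$ of the span containing more than $n\dim L/r$ of the vectors.*

### 2.2 Problem statement

We work with a noisy version of (1).

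**Assumption 1** (Contamination). *All $x_i$ are nonzero. There are an unknown $\theta\in\mathbb R^d$ and an unknown set $O$ of at most $\beta n$ indices, with complement $I$, such that $|y_i-\langle x_i,\theta\rangle|\le\sigma$ on $I$ and $|y_i-\langle x_i,\theta\rangle|\le R$ on $O$. The bounds $\beta$ and $0<\sigma\le R$ are known.*

Outliers may be corrupted in both $x_i$ and $y_i$. Throughout, we set

$$k=\beta d,\qquad T=\lceil\log_2(2R/\sigma)\rceil,\qquad\eta=10^{-6},$$

and we assume that $d$ exceeds an absolute constant. The notation $\tilde O$ hides factors polynomial in $\log d$ and $\log(2T)$.

Running times count operations on real numbers. An eigendecomposition or a bounded semidefinite program is charged a cost polynomial in its size. Our procedures succeed with small probability and are then repeated. A run in which some step is undefined is abandoned.

### 2.3 Related work

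**Worst-case robust regression.** Least median of squares can be computed exactly in time $O(n^d\log n)$ for fixed $d$ (Erickson, Har-Peled and Mount, 2006), and it is NP-hard in general (Bernholt, 2006). For the number of violated equations in a linear system, random sampling gives the approximation ratio $O(d/\log d)$ of Berman and Karpinski (2002). Hair and Sahai (2026) show that the related minimum distance problem is NP-hard to approximate within $n^{1-\varepsilon}$ over every field. Hardt and Moitra (2013) ask whether robustness and efficiency can be reconciled, and point out how little is known beyond brute force. For hyperplanes, their algorithm tolerates a fraction of order $1/d$ of outliers in general position. The worst-case guarantee of Gao et al. (2025) concerns subspaces of large codimension.

**Additional assumptions.** Polynomial-time algorithms are known when small subsets of the design have low leverage (Bhatia, Jain and Kar, 2015), under moment conditions (Klivans, Kothari and Meka, 2018), and under Massart noise (Diakonikolas, Park and Tzamos, 2021). The last work also uses Forster transforms. Our inner regression routine is a variant of the thresholding iteration of Bhatia et al., with a spectral constraint on the discarded observations.

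**Trading observations for time.** Blum, Kalai and Wasserman (2003) use many samples to speed up the learning of noisy parities. Closer to our method, Alman, Patel and Servedio (2026) combine Forster transforms with restrictions to random regions in order to learn functions of halfspaces. Reweighting by powers of linear forms is a rounding tool of Barak, Kothari and Steurer (2017). Gradually lowering the density of nonzero entries is also the strategy behind results on zero submatrices of low-rank matrices (Hunter et al., 2024). Finally, our proofs use Maurey's empirical method (Pisier, 1981), the median of means, and the idea of rounding a state so that randomness can be reused (Saks and Zhou, 1999).

## 3 Restriction to regular designs

In this section, $V\subset\mathbb R^N$ is a known subspace, and the partition of the $N$ coordinates into $I$ and $O$ is unknown. We use two definitions.

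- A subspace $F\subset V$ is *$\eta$-safe* if $\|v_O\|^2\le\eta\|v\|^2$ for all $v\in F$.
- The space $V$ is *$(\alpha,b)$-regular* if $\|\Delta_V-\bar\alpha\,\mathrm{Id}\|_{\mathrm F}^2\le b$ for some $\bar\alpha\in[0,\alpha]$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

### 3.1 A safe subspace is given

If $V$ itself is safe, then iteratively discarding large residuals solves the regression problem. Suppose instead that only a subspace of codimension about $m$ is safe. We could guess the $m$ remaining coefficients, but each would be needed to $T$ bits. This is too expensive, since $T$ is typically larger than $d$ in the exact fit problem. The next result, proved in Appendix A.1, replaces $T$ by $\log T$ in the exponent.

**Proposition 1.** *Suppose we are given $\tilde y\in\mathbb R^N$, an integer $T\ge1$, and an $\eta$-safe subspace $F\subset V$ of codimension less than $m$. There is an algorithm, running in time $(2m)^{O(m)}\mathrm{poly}(N,T)$, that with probability at least $\exp(-O(m^2\log(2mT)\log(2N)))$ returns $\hat\rho\in\tilde y+V$ such that*

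$$\|\hat\rho_I\|\le5\big(\|\rho_I\|+2^{-T}\|\rho\|\big)\qquad\text{for all }\rho\in\tilde y+V. \tag{2}$$

The algorithm guesses a table of weighted inliers and uses it to estimate the inlier loss at finer and finer scales. Its queries depend on the table. However, we round them into a small set that does not depend on the table, so the same table serves at all $T$ scales.

### 3.2 The safe subspace is *not* given

On a regular design with small $\alpha$, only $O(b)$ eigenvalues of $\Delta_V$ exceed $\eta/2$. A safe subspace of small codimension therefore exists. Guessing even one eigenvector directly would cost $e^{\Omega(d)}$, but this can be avoided (proof in Appendix A.2).

**Proposition 2.** *Let $V\subset\mathbb R^N$ be $(\alpha,b)$-regular, with $\dim V\le d$, $N\le d^6$, $\alpha\le2(\log d)^{-11}$ and $1\le b\le d$. There is an algorithm, running in time $\mathrm{poly}(d)$, that returns a subspace $F\subset V$ of codimension $\tilde O(b)$. This subspace is $(\eta/2)$-safe with probability at least $\exp(-\tilde O(\alpha^2d+b))$.*

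The idea is that a combination of a few outliers can imitate a leading eigenvector on the outlier coordinates, even when it is far from that eigenvector in norm. The large coordinates of this combination single out a subspace of half the dimension, which retains almost all of the leading spectrum.

## 4 Extension to arbitrary designs

### 4.1 Thinning the sample

We reach a regular design by alternating two operations. Neither of them looks at the responses.

*Balancing a set $P$.* Apply Lemma 1, and recurse on the vectors in $L$ whenever a subspace $L$ is returned. The ratio of cardinality to dimension never decreases, so we obtain a balanced subset with at least $|P|/d$ elements. Remove this subset and repeat until at most $|P|/d^3$ observations remain. This produces at most $3d\log d+1\le d^2$ pieces, and we return one of them uniformly at random.

Each piece has at least $|P|/d^4$ elements. By averaging, some piece has outlier proportion at most $\mathrm{out}(P)/(1-d^{-3})$. Hence, with probability at least $d^{-2}$, the output $P'$ satisfies

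$$|P'|\ge|P|/d^4,\qquad\mathrm{out}(P')\le\mathrm{out}(P)+2d^{-3}. \tag{3}$$

*Thinning a balanced pair $(P,s)$.* Let $V$ be the fitted space, $r=\dim V$ and $z_i=\Pi_Ve_i$. Draw a pivot $j\in P$ uniformly, and keep each $i\in P$ independently with probability

$$\frac{|P|}{2r}\,\frac{\langle z_i,z_j\rangle^2}{\|z_j\|^2}\le1 .$$

To see why thinning helps, let $\Delta=\Delta_V$ and $\bar\beta=\mathrm{tr}(\Delta)/r$. Given $j$, we keep $|P|/(2r)$ observations on average. The expected number of outliers kept is this number times $h_j=\langle z_j,\Delta z_j\rangle/\|z_j\|^2$. Averaging over inlier pivots gives

$$\frac{\sum_{j\in I\cap P}\|z_j\|^2h_j}{\sum_{j\in I\cap P}\|z_j\|^2}=\frac{\mathrm{tr}(\Delta-\Delta^2)}{r(1-\bar\beta)}=\bar\beta-\frac{\|\Delta-\bar\beta\,\mathrm{Id}\|_{\mathrm F}^2}{r(1-\bar\beta)}. \tag{4}$$

The expected gain is thus governed by the same quantity that defines regularity. This yields the following result (proof in Appendix A.3).

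**Proposition 3.** *Let $(P,s)$ be balanced, with $|P|\ge d^{12}$ and $\mathrm{out}(P)\le1/4$. Suppose that $\|\Delta-\bar\beta\,\mathrm{Id}\|_{\mathrm F}^2>b\ge1$. Then, with probability at least $d^{-4}$, thinning followed by balancing returns a set $P'$ with*

$$|P'|\ge|P|/d^6,\qquad\mathrm{out}(P')\le\mathrm{out}(P)-\frac b{4d}.$$

### 4.2 `ThinFit`

Reaching a regular design takes $O(k/b)$ thinnings, while Proposition 1 contributes $\tilde O(b^2)$ to the exponent. We therefore take $b=k^{1/3}$. One run of `ThinFit` proceeds as follows.

1. Draw $t$ uniformly in $\{0,\dots,\lceil6k^{2/3}\rceil\}$. Balance the data set, then thin and balance it $t$ times. Call the result $(P,s)$.
2. Draw $N=d^6$ observations from $P$, uniformly and with replacement, keeping their scalars $s_i$. Let $V\subset\mathbb R^N$ be their fitted space.
3. Compute $F\subset V$ by Proposition 2, with parameters $(2\beta,4b)$.
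4. Draw $\bar s$ uniformly among the $N$ scalars. Set $\tilde s_i=\min(s_i,\bar s)$ and $D=\mathrm{diag}(\tilde s_i/s_i)$. Apply Proposition 1 to $DF\subset DV$ and $\tilde y=(\tilde s_iy_i)_i$.
5. Output $\hat\theta$ such that $\hat\rho_i=\tilde s_i(y_i-\langle x_i,\hat\theta\rangle)$ for all $N$ observations.

### 4.3 Theoretical analysis

Our main result does not require general position.

**Theorem 1.** *Let Assumption 1 hold with $1/d\le\beta\le(\log d)^{-11}$ and $n\ge d^{60k^{2/3}}$. Then:*

1. *One run of `ThinFit` takes time $\mathrm{poly}(n,T)\exp(\tilde O(k^{1/3}))$.*
2. *With probability at least $\exp(-\tilde O(k^{2/3}+\beta^2d))$, its output satisfies*

$$\#\big\{i\in I:\ |y_i-\langle x_i,\hat\theta\rangle|\le80\sqrt d\,\sigma\big\}\ \ge\ n\,d^{-50k^{2/3}}\ \ge\ d. \tag{5}$$

*Proof sketch (details in Appendix A.4).* The proportion of outliers cannot become negative, so Proposition 3 leads to a regular design within $O(k/b)$ rounds. Subsampling preserves regularity, and it lets us guess an observation with probability $d^{-6}$ instead of $1/|P|$. Propositions 2 and 1 then give a fit with small weighted loss on the sampled inliers. Capping the scalars turns this into a bound on unweighted residuals. Uniform convergence transfers that bound from the subsample to $P$. ∎

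Under general position, fitting $d$ inliers is enough to locate $\theta$ (proof in Appendix A.5).

**Corollary 1.** *Suppose in addition that the covariates $(x_i)_{i\in I}$ are in general position.*

1. *In time $\mathrm{poly}(n,T)\exp\big(\tilde O((\beta d)^{2/3}+\beta^2d)\big)$, one can compute $\hat\theta$ such that $\|\hat\theta-\theta\|\le K\sigma$ with probability at least $0.99$. The constant $K$ depends only on the clean covariates.*
2. *Suppose that the inliers are noiseless and that all entries of the data are rationals of at most $L$ bits. Then $\theta$ is recovered exactly with the same probability and within the same time bound, with $T=\mathrm{poly}(d,L)$.*

The first point is a breakdown guarantee: the size of the outliers affects the running time through $T$, but it does not affect the error bound.

**Remark 1.** General position holds almost surely for i.i.d. covariates from any distribution that gives no mass to hyperplanes. For every such distribution, we may take $n=\lceil d^{60k^{2/3}}\rceil$. The number of observations and the total running time are then both at most $\exp(\tilde O((\beta d)^{2/3}+\beta^2d))$.

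## 5 Conclusion

This paper shows that the exponent $\beta d$ of random sampling is not a barrier for worst-case robust regression. Given enough observations, it can be lowered to $\tilde O((\beta d)^{2/3}+\beta^2d)$ with no assumption on the design beyond general position.

We do not claim that either term is optimal. A version of Proposition 1 with exponent $\tilde O(m)$ would replace $(\beta d)^{2/3}$ by $(\beta d)^{1/2}$. Whether a constant fraction of outliers can be handled in time $2^{o(d)}$ remains open.

# Appendix

## A Proofs of main results

### A.1 Proof of Proposition 1

Let $E=(V+\mathbb R\tilde y)\ominus F$. If $E=\{0\}$, then $\tilde y\in V$ and we return $0$. Otherwise we may assume that $m=\dim E$.

For $a\in E$, let $a^*$ minimize $\|\rho_I\|$ over $\rho\in a+F$. The minimizer is unique because $\|v_I\|^2\ge(1-\eta)\|v\|^2$ on $F$. It is linear in $a$, and $a_I^*$ is orthogonal to $F$. Define

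$$S(a)=\|a_I^*\|^2\le\|a\|^2,\qquad\|a\|_t^2=S(a)+4^{-t}\|a\|^2\quad(0\le t\le T).$$

Our goal is to learn the unknown Euclidean norm $\|\cdot\|_T$ within a factor of $2$.

**Step 1: regression on the safe subspace.** Consider the set

$$\mathcal R=\Big\{r\in[0,1]^N:\ \sum_ir_iv_i^2\le\eta\|v\|^2\ \text{ for all }v\in F\Big\}.$$

It is described by semidefinite constraints, and it contains the indicator of $O$. Starting from $\rho=a$, repeat the following $T+10$ times. Choose $r\in\mathcal R$ minimizing $\sum_i(1-r_i)\rho_i^2$, breaking ties deterministically, and replace $\rho$ by $\rho-\Pi_F((1-r)\rho)$. Products of vectors are taken coordinatewise. Call the result $\mathrm{Reg}(a)\in a+F$. We claim that

$$\|\mathrm{Reg}(a)-a^*\|\le\|a\|_T/100. \tag{6}$$

Let $e=\rho-a^*\in F$ be the current error. Since $\Pi_F\rho_I=\Pi_Fe_I=e-\Pi_Fe_O$, the next error is

$$e'=\Pi_Fe_O+\Pi_F(r\rho_I)-\Pi_F((1-r)\rho_O).$$

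The first term is $\Delta_Fe$, so its norm is at most $\eta\|e\|$. For a unit vector $v\in F$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in I}r_i\rho_iv_i\le\sqrt\eta\,\|\rho_I\|,\qquad\sum_{i\in O}(1-r_i)\rho_iv_i\le\sqrt\eta\,\Big(\sum_i(1-r_i)\rho_i^2\Big)^{1/2}\le\sqrt\eta\,\|\rho_I\|.$$

The last inequality compares $r$ with the indicator of $O$. Since $\|\rho_I\|\le\sqrt{S(a)}+\|e\|$, we obtain

$$\|e'\|\le\tfrac12\|e\|+2\sqrt{\eta S(a)}.$$

Initially $\|e_I\|\le\|a_I\|$ by orthogonality, so $\|e\|\le2\|a\|$. The final error is therefore at most $2^{-T-9}\|a\|+4\sqrt{\eta S(a)}$, which proves (6).

**Step 2: estimating the inlier loss.** Let $\ell_i$, $i\in I$, be the leverages for the subspace $\{a_I^*:a\in E\}$. They satisfy $\sum_i\ell_i\le m$ and $(a_i^*)^2\le\ell_iS(a)$.

Let $\pi$ be the distribution on $I$ proportional to the integers $\lfloor N\ell_i/m\rfloor+1$. These integers sum to at most $2N$. Hence $\pi_i\ge\ell_i/(2m)$, and $1/\pi_i$ is a ratio of two integers in $\{1,\dots,2N\}$.

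A *table* consists of $G$ groups of $1000m$ pairs $(i,\omega)$, where $i$ is an index and $\omega$ is such a ratio. Each group $\gamma$ defines a seminorm, and the table defines an estimate:

$$|\rho|_\gamma^2=\frac1{1000m}\sum_{(i,\omega)\in\gamma}\omega\rho_i^2,\qquad\hat s(a)=\operatorname{median}_\gamma|\mathrm{Reg}(a)|_\gamma .$$

For the analysis, suppose that the pairs are independent copies of $(i,1/\pi_i)$ with $i\sim\pi$, and fix $a$. Each term of $|a^*|_\gamma^2$ has mean $S(a)$ and is at most $2mS(a)$. By Chebyshev's inequality, $|a^*|_\gamma^2\in(1\pm0.2)S(a)$ with probability at least $19/20$. By (6) and Markov's inequality, $|\mathrm{Reg}(a)-a^*|_\gamma\le\|a\|_T/20$ with probability at least $24/25$.

When both events hold, $|\mathrm{Reg}(a)|_\gamma$ is within $\|a\|_T/5$ of $\sqrt{S(a)}$. By Hoeffding's inequality, with probability at least $1-e^{-G/4}$,

$$\big|\hat s(a)-\sqrt{S(a)}\big|\le\|a\|_T/5. \tag{7}$$

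Set $\hat n_t(a)=(\hat s(a)^2+4^{-t}\|a\|^2)^{1/2}$. Then (7) implies $\hat n_t(a)\in(1\pm\frac15)\|a\|_t$ for every $t\le T$.

**Step 3: one table for all scales.** Fix a basis $f_1,\dots,f_m$ of $E$. For a Euclidean norm on $E$, let $p_l$ be the distance from $f_l$ to the span of $f_1,\dots,f_{l-1}$. The lattice generated by $g_1f_1,\dots,g_mf_m$, with $g_l>0$, has two standard properties. Both follow by fixing the coordinates from last to first.

- Every point of $E$ is within $\frac12\sum_lg_lp_l$ of the lattice.
- A ball of radius $u$ contains at most $\prod_l(1+2u/(g_lp_l))$ lattice points. They can be listed in that time, up to a polynomial factor.

Let $p_l^{(t)}$ be these distances for the norm $\|\cdot\|_t$. Let $\Gamma_t$ be the lattice in which $g_l$ is the largest integer power of $2$ not exceeding $1/(200m\,p_l^{(t)})$. The set

$$\mathcal N_t=\{a\in\Gamma_t:\|a\|_t\le4\}$$

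has at most $(3201m)^m$ elements and does not depend on the table.

By a union bound, for a suitable $G=O(m\log(2mT))$ there exists a table for which (7) holds on $\mathcal N_1\cup\dots\cup\mathcal N_T$. The algorithm draws a table uniformly at random. It draws this particular one with probability at least $(4N^3)^{-1000mG}$, which is the probability claimed. We condition on this event.

**Step 4: learning the norms.** We compute positive definite quadratic forms $Q_t$ on $E$ such that

$$\tfrac12\|a\|_t\le\|a\|_{Q_t}\le2\|a\|_t\qquad\text{for all }a\in E. \tag{8}$$

For $t=0$, the usual norm works. Suppose that $Q=Q_{t-1}$ has been computed. Since $\|a\|_t\le\|a\|_{t-1}\le2\|a\|_t$, we have

$$\tfrac12\|a\|_t\le\|a\|_Q\le4\|a\|_t .$$

Let $p_l$ be the distances for $Q$. Let $\Gamma$ be the lattice in which $g_l$ is the largest integer power of $2$ not exceeding $1/(50m\,p_l)$, and let $\mathcal N=\{a\in\Gamma:\|a\|_Q\le2\}$. Since $p_l\le4p_l^{(t)}$ and all spacings are powers of $2$, we have $\Gamma\subset\Gamma_t$. Hence $\mathcal N\subset\mathcal N_t$.

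We take for $Q_t$ any solution $Q'$ of the semidefinite program

$$0\preceq Q'\preceq4Q,\qquad\big(\tfrac56\hat n_t(a)\big)^2\le\|a\|_{Q'}^2\le\big(\tfrac54\hat n_t(a)\big)^2\quad(a\in\mathcal N).$$

The form $\|\cdot\|_t^2$ is feasible. Moreover, every solution satisfies $\frac23\|a\|_t\le\|a\|_{Q'}\le\frac32\|a\|_t$ on $\mathcal N$.

Now let $\|a\|_Q=1$, so that $\|a\|_t\ge1/4$. There is $a'\in\mathcal N$ with $\|a-a'\|_Q\le1/100$. Both $\|a-a'\|_t$ and $\|a-a'\|_{Q'}$ are then at most $1/50\le0.08\|a\|_t$. The ratio $\|a\|_{Q'}/\|a\|_t$ therefore lies between $\frac23(0.92)-0.08>\frac12$ and $\frac32(1.08)+0.08<2$. This proves (8).

Finally, let $\hat a$ minimize $\|a\|_{Q_T}$ over $E\cap(\tilde y+V)$, and return $\hat\rho=\mathrm{Reg}(\hat a)\in\tilde y+V$. For any $\rho\in\tilde y+V$, the vector $a=\rho-\Pi_F\rho$ is a competitor, with $S(a)\le\|\rho_I\|^2$ and $\|a\|\le\|\rho\|$. By (6) and (8),

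$$\|\hat\rho_I\|\le1.01\|\hat a\|_T\le4.04\|a\|_T\le5\big(\|\rho_I\|+2^{-T}\|\rho\|\big).$$

Each scale requires $(2m)^{O(m)}$ calls to $\mathrm{Reg}$ and one semidefinite program of that size. This gives the running time. ∎

### A.2 Proof of Proposition 2

Set

$$\ell=\lceil\log_2d\rceil+1,\qquad\varepsilon=\frac{\eta}{360\ell^2},\qquad m_0=\frac{4b}{\varepsilon^{10}}.$$

For $d$ large enough, $4\alpha^2\le\varepsilon^{10}$. Let $W\subset V$ have dimension $w\ge m_0$, and put $B=2\alpha^2w+2b$. Compression does not increase the Frobenius norm, so regularity gives

$$\|\Delta_W\|_{\mathrm F}^2\le B\le\varepsilon^{10}w,\qquad\mathrm{tr}\,\Delta_W\le\sqrt{Bw}\le\varepsilon^5w. \tag{9}$$

We *halve* $W$ as follows, where $z_i=\Pi_We_i$. Draw $J=\lceil B/\varepsilon^6\rceil$ indices uniformly and independently, and draw a uniform unit vector $u$ in the span of the corresponding $z_i$. Set

$$H=\{i:\|z_i\|^2\le\varepsilon^2w\,u_i^2\},\qquad A=\sum_{i\in H}z_iz_i^\top .$$

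Return the span $W'\subset W$ of the $\lfloor w/2\rfloor$ leading eigenvectors of $A$.

Let $\kappa_q(W)$ be the sum of the $q$ largest eigenvalues of $\Delta_W$, padded with zeros if necessary.

**Lemma 2.** *For each fixed $q\ge1$, with probability at least $(3Nd^2)^{-J}$, we have $\kappa_q(W')\ge\kappa_q(W)-90\varepsilon q$.*

*Proof.* Write $\Delta=\Delta_W$. Among its $q$ leading eigenvectors, let $U$ be the span of those with eigenvalue at least $\varepsilon$. If $U=\{0\}$, there is nothing to prove. Otherwise, set $a_i=\|\Pi_Uz_i\|^2$. Then

$$\sum_ia_i\le q,\qquad\sum_{i\in O}a_i\ge\kappa_q(W)-\varepsilon q .$$

**Step 1: a representative of $U$.** For a standard Gaussian vector $g\in U$, the coordinate $g_i$ is centered Gaussian with variance $a_i$. Hence $\mathbb P(g_i^2<\varepsilon^2a_i)\le\varepsilon$. By Markov's inequality, we can fix a nonzero $g\in U$ with

$$\|g\|^2\le3q,\qquad\sum_{i:\,g_i^2<\varepsilon^2a_i}a_i\le3\varepsilon q. \tag{10}$$

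**Step 2: imitating $g$ with few outliers.** Let $f\in U$ solve $\Delta f=g$. Then

$$g=\sum_{i\in O}f_iz_i,\qquad Z:=\sum_{i\in O}f_i^2=\langle f,g\rangle\le3q/\varepsilon .$$

Draw $i\in O$ with probability $f_i^2/Z$ and form the vector $Zz_i/f_i$. It has mean $g$, and its second moment matrix is at most $Z\Delta$. The average $v$ of $J$ independent copies thus satisfies

$$\mathbb E\|v-g\|^2\le Z\,\mathrm{tr}(\Delta)/J,\qquad\mathbb E\|(v-g)_O\|^2\le Z\,\mathrm{tr}(\Delta^2)/J .$$

By Markov's inequality and (9), some outcome satisfies

$$\|v\|^2\le6q+\frac{18q\,\mathrm{tr}\,\Delta}{\varepsilon J}\le24qd,\qquad\|(v-g)_O\|^2\le9\varepsilon^5q .$$

The algorithm draws the $J$ indices of this outcome with probability $N^{-J}$. Given these indices, $u$ is within $d^{-2}$ of $v/\|v\|$ with probability at least $(3d^2)^{-J}$. (If $v=0$, any $u$ will do.) On this event, $v'=\|v\|u$ satisfies $\|v'-v\|^2\le24q/d^3\le\varepsilon^5q$. Using (9) again, we obtain

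$$\|(v'-g)_O\|^2\le16\varepsilon^5q,\qquad\|v'\|^2\,\mathrm{tr}\,\Delta\le24\varepsilon^5qw. \tag{11}$$

**Step 3: the set $H$ contains the influential outliers.** By the definition of $H$ and (11),

$$\sum_{i\in O\setminus H}v_i'^2\le\frac{\|v'\|^2\,\mathrm{tr}\,\Delta}{\varepsilon^2w}\le24\varepsilon^3q,\qquad\text{and hence}\qquad\sum_{i\in O\setminus H}g_i^2\le80\varepsilon^3q .$$

Together with (10), this gives $\sum_{i\in O\setminus H}a_i\le83\varepsilon q$. Let $A_O=\sum_{i\in O\cap H}z_iz_i^\top$. We have shown that

$$\mathrm{tr}(\Pi_UA_O)\ge\kappa_q(W)-84\varepsilon q .$$

**Step 4: projecting on $W'$.** Since $\mathrm{tr}\,A\le\varepsilon^2w$, the eigenvalues of $A$ on $W\ominus W'$ are at most $2\varepsilon^2$. Also, $A_O\preceq A$ and $A_O\preceq\Delta\preceq\mathrm{Id}$. For a unit vector $e\in W$, it follows that

$$\|A_O^{1/2}\Pi_{W'}e\|\ge\|A_O^{1/2}e\|-\sqrt2\,\varepsilon,\qquad\text{and so}\qquad\langle\Pi_{W'}e,\Delta\Pi_{W'}e\rangle\ge\langle e,A_Oe\rangle-3\varepsilon .$$

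Sum the last inequality over an orthonormal basis of $U$. By Ky Fan's maximum principle, the left-hand sum is at most $\kappa_q(W')$. The right-hand sum is at least $\kappa_q(W)-87\varepsilon q$. ∎

We now prove the proposition. Start from $F_0=V$. For $t=0,\dots,\ell-1$, halve $F_t$ repeatedly until reaching a subspace $W_t$ of dimension less than $m_0$, and set $F_{t+1}=F_t\ominus W_t$. Return $F=F_\ell$. Its codimension is at most $\ell m_0=\tilde O(b)$.

Let $\lambda_t=180\ell\varepsilon t$, and let $q_t$ be the number of eigenvalues of $\Delta_{F_t}$ exceeding $\lambda_t$. If $q_t=0$, then $q_{t+1}=0$. Otherwise, suppose that the conclusion of Lemma 2 holds with $q=q_t$ for each of the at most $\ell$ halvings of round $t$. Then

$$\mathrm{tr}(\Delta_{W_t}-\lambda_t\mathrm{Id})_+\ \ge\ \kappa_{q_t}(W_t)-q_t\lambda_t\ \ge\ \mathrm{tr}(\Delta_{F_t}-\lambda_t\mathrm{Id})_+-90\ell\varepsilon q_t .$$

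For a symmetric operator $M$, we have $\mathrm{tr}\,M_+=\max_{0\preceq X\preceq\mathrm{Id}}\mathrm{tr}(XM)$. Taking the direct sum of the maximizers on $W_t$ and on $F_{t+1}$ gives

$$\mathrm{tr}(\Delta_{W_t}-\lambda_t\mathrm{Id})_++\mathrm{tr}(\Delta_{F_{t+1}}-\lambda_t\mathrm{Id})_+\le\mathrm{tr}(\Delta_{F_t}-\lambda_t\mathrm{Id})_+ .$$

The second term on the left is therefore at most $90\ell\varepsilon q_t$. Since $\lambda_{t+1}-\lambda_t=180\ell\varepsilon$, this implies $q_{t+1}\le q_t/2$.

It follows that $q_\ell=0$. As $\lambda_\ell=\eta/2$, the subspace $F$ is $(\eta/2)$-safe. There are at most $\ell^2$ halvings, each with $J=\tilde O(\alpha^2d+b)$. Multiplying their conditional success probabilities concludes the proof. ∎

### A.3 Proof of Proposition 3

Since $(P,s)$ is balanced, $\bar\beta\le\mathrm{out}(P)+d^{-3}$. Let $\nu$ be the distribution on $I\cap P$ given by

$$\nu_j=\frac{\|z_j\|^2}{r(1-\bar\beta)}\le\frac2{|P|}.$$

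Set $c=\bar\beta-b/(2d)$. By (4), the nonnegative variable $h_j$ has mean at most $c-b/(2d)$ under $\nu$. In particular $0<c\le1$, and Markov's inequality gives $\nu(h_j\le c)\ge b/(2d)$. A uniform pivot therefore satisfies $h_j\le c$ with probability at least $1/(4d)$.

Fix such a pivot and let $\mu=|P|/(2r)\ge d^{11}/2$. The number of observations kept has mean $\mu$, and the number of outliers kept has mean $\mu h_j$. Both have variance at most $\mu$. By Chebyshev's inequality, both are within $\mu d^{-3}$ of their means with probability at least $1/2$. The thinned set then has at least $|P|/(4d)$ elements and outlier proportion at most $c+3d^{-3}$.

Finally, we apply (3) to the thinned set. With overall probability at least $1/(8d^3)\ge d^{-4}$, we obtain $|P'|\ge|P|/(4d^5)\ge|P|/d^6$ and

$$\mathrm{out}(P')\le\mathrm{out}(P)-\frac b{2d}+6d^{-3}\le\mathrm{out}(P)-\frac b{4d}.\qquad∎$$

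### A.4 Proof of Theorem 1

The running time follows from Lemma 1 and Propositions 1 and 2, with $m=\tilde O(b)$ and $b=k^{1/3}$. We prove the second point in four steps.

**Step 1: reaching a regular design.** Let $t_{\max}=\lceil6k^{2/3}\rceil$, so that $t_{\max}+1\le8k^{2/3}$. Imagine carrying out all the rounds, producing balanced sets $P_0,\dots,P_{t_{\max}}$. Call a set *good* if its fitted space satisfies $\|\Delta-\bar\beta\,\mathrm{Id}\|_{\mathrm F}^2\le b$.

Consider the event that the initial balancing satisfies (3), and that the conclusion of Proposition 3 holds in each round until a good set appears. Along this event, every set up to the first good one has outlier proportion at most $3\beta/2$ and cardinality at least

$$n\,d^{-48k^{2/3}}\ge d^{12}.$$

Proposition 3 therefore applies in each of these rounds, and the event has probability at least $d^{-4(t_{\max}+1)}$.

On this event a good set must appear. Otherwise,

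$$\mathrm{out}(P_{t_{\max}})\le\frac{3\beta}2-\frac{t_{\max}b}{4d}\le0,$$

so $P_{t_{\max}}$ has no outliers and is good after all. The independent choice of $t$ selects the first good set with probability $1/(t_{\max}+1)$.

Hence, with probability at least $\exp(-\tilde O(k^{2/3}))$, the pair $(P,s)$ is balanced, its fitted space is $(2\beta,b)$-regular, and $|P|\ge n\,d^{-48k^{2/3}}$.

**Step 2: subsampling.** Identify the fitted space of $(P,s)$ with $\mathbb R^r$, and let $i_1,\dots,i_N$ be the sampled indices. Set

$$C=\frac{|P|}N\sum_lz_{i_l}z_{i_l}^\top,\qquad C_O=\frac{|P|}N\sum_{l:\,i_l\in O}z_{i_l}z_{i_l}^\top .$$

These matrices have means $\mathrm{Id}$ and $\Delta$. Since $|P|\,\|z_i\|^2\le2d$, their expected squared Frobenius errors are at most $4d^2/N=4d^{-4}$. Both Frobenius errors are thus at most $1/d$ with probability at least $1-8d^{-2}$.

On this event, the outlier operator of the sampled space $V$ is $C^{-1/2}C_OC^{-1/2}$ in orthonormal coordinates. It is within $O(1/d)$ of $\Delta$ in Frobenius norm. Consequently $V$ is $(2\beta,4b)$-regular, and all its leverages are at most $4d/N$.

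Next, consider the sets

$$\{i\in I\cap P:\ |y_i-\langle x_i,\varphi\rangle|\le u\},\qquad\varphi\in\mathbb R^d,\ u\ge0 .$$

Each is the intersection of a fixed set with two halfspaces, so this class has VC dimension $O(d)$. The expected maximal difference between proportions in the sample and proportions in $P$ is therefore $O(\sqrt{d/N})=O(d^{-5/2})$. With probability $1-O(d^{-1/2})$, this difference is at most $d^{-2}$. In particular, at least half of the sample then consists of inliers.

All the conclusions of this step hold together with probability at least $1/2$.

**Step 3: a safe subspace after capping.** By Proposition 2, $F$ is $(\eta/2)$-safe with probability at least $\exp(-\tilde O(\beta^2d+b))$.

Let $h=\lfloor N/(16d)\rfloor$, and let $M$ be a set of $h$ sampled inliers with the largest scalars. With probability at least $1/N$, we have $\bar s=\min_{i\in M}s_i$. In that case $\tilde s_i=\bar s$ on $M$, and $D$ acts as the identity on all other inliers.

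For $v\in F$, the leverage bound gives $\|v_M\|^2\le\|v\|^2/4$. It follows that

$$\|Dv\|^2\ge\Big(1-\frac\eta2-\frac14\Big)\|v\|^2\ge\frac12\|v\|^2,\qquad\|(Dv)_O\|^2\le\frac\eta2\|v\|^2 .$$

Thus $DF$ is $\eta$-safe. Since $D$ is invertible, $DF$ has codimension $\tilde O(b)$ in $DV$.

**Step 4: the residuals.** The vector $\rho=(\tilde s_i(y_i-\langle x_i,\theta\rangle))_i$ belongs to $\tilde y+DV$. It satisfies $\|\rho_I\|\le\bar s\sigma\sqrt N$ and $\|\rho\|\le\bar sR\sqrt N$. By Proposition 1, with probability at least $\exp(-\tilde O(b^2))$, we have $\|\hat\rho_I\|\le10\bar s\sigma\sqrt N$. Restricting to $M$ gives

$$\sum_{i\in M}(y_i-\langle x_i,\hat\theta\rangle)^2\le100\sigma^2N .$$

Since $h\ge N/(32d)$, at least half of the observations in $M$ have absolute residual at most $80\sqrt d\,\sigma$. They form a proportion at least $1/(64d)$ of the sample. By Step 2, the inliers with such a residual form a proportion at least $1/(64d)-d^{-2}\ge d^{-2}$ of $P$. This gives (5).

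The product of the conditional probabilities of the four steps is at least $\exp(-\tilde O(k^{2/3}+\beta^2d))$. ∎

### A.5 Proof of Corollary 1

Repeat `ThinFit` $\exp(\tilde O(k^{2/3}+\beta^2d))$ times, so that some output $\theta'$ satisfies (5) with probability at least $0.99$. Return the output $\hat\theta$ that minimizes the $(n-\lfloor\beta n\rfloor)$-th smallest absolute residual.

Let $\tau>0$ be the minimum of the least singular value over all $d\times d$ matrices whose rows are $d$ distinct clean covariates. Let $X_{\max}=\max_{i\in I}\|x_i\|$.

On $d$ inliers we have $|\langle x_i,\theta'-\theta\rangle|\le81\sqrt d\,\sigma$. Hence $\|\theta'-\theta\|\le81d\sigma/\tau$, and every inlier residual of $\theta'$ is at most $(1+81dX_{\max}/\tau)\sigma$ in absolute value. By the selection rule, $\hat\theta$ meets the same bound on at least $n-2\beta n\ge d$ inliers. Therefore

$$\|\hat\theta-\theta\|\le K\sigma,\qquad K=\frac{\sqrt d}{\tau}\Big(2+\frac{81dX_{\max}}\tau\Big).$$

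This proves the first point.

For the second point, $\theta$ solves a nonsingular $d\times d$ rational system. By Cramer's rule, there is an explicit $p=\mathrm{poly}(d,L)$ with two properties. First, $K$ and all $\|x_i\|$ are at most $2^p$. Second, each residual of $\theta$ is either zero or has absolute value in $[2^{-p},2^p]$.

Apply the first point with $R=2^p$ and $\sigma=2^{-3p-2}$. Every fitted value of $\hat\theta$ is then within $2^{-p-2}$ of the corresponding fitted value of $\theta$. The observations whose absolute residual under $\hat\theta$ is below $2^{-p-1}$ are thus exactly those with $y_i=\langle x_i,\theta\rangle$. Solving this linear system recovers $\theta$. ∎
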